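# Reconstruction from Distance-like Functions without Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reconstruction theorem of Chazal, Cohen-Steiner and Mérigot states that suitable sublevel sets of two uniformly close distance-like functions are homotopy equivalent. It is the reason why the topology of a shape can be recovered from data with outliers. Its proof rests on the gradient flow of a semiconcave function, an isotopy lemma, the stability of critical points and an interleaving argument. We give a proof that uses none of these. The homotopy equivalence is an iterate of a single map $x\mapsto x-tV(x)$, and the only tools are concavity, compactness and a partition of unity. The proof also weakens the sampling condition.

**Key-words:** reconstruction, distance to a measure, semiconcavity, $\alpha$-reach, Wasserstein distance

## 1 Introduction

A common way to estimate the topology of a sampled shape is to compute from the sample a function that approximates the distance to the shape, and to take one of its sublevel sets. When the sample contains outliers, the distance to a measure of Chazal, Cohen-Steiner and Mérigot [6] is such a function.

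The guarantee behind this method is their reconstruction theorem [6, Theorem 4.6]. Let $\varphi$ and $\psi$ be distance-like functions with $\|\varphi-\psi\|_\infty\le\varepsilon$ and $\operatorname{reach}_\alpha(\varphi)\ge R$ (see §2 for the definitions). The theorem says that if $\varepsilon\le R/(5+4/\alpha^2)$, then
$$\{\psi\le r\}\simeq\{\varphi\le\eta\}\qquad\text{for all } r\in[4\varepsilon/\alpha^2,\,R-3\varepsilon]\text{ and }0<\eta<R .$$
Together with the Wasserstein stability of the distance to a measure [6, Theorem 3.5], it gives reconstruction from noisy data [6, Corollary 4.11].

### 1.1 Reconstruction using critical point theory

The proof in [6] follows the sampling theory of Chazal, Cohen-Steiner and Lieutier [4], and has four stages.

1. The generalized gradient of a distance-like function, which is discontinuous, is integrated into a continuous flow [11, 13].
2. The flow is used to prove that critical points are stable, so that $\psi$ has no critical value in some interval.
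3. A version of Grove's isotopy lemma [8] is applied to each of the two functions.
4. A diagram of interleaved inclusions compares the two families of sublevel sets.

The first and third stages are imported from the literature.

Other arguments are known for distance functions to compact sets. The closest to ours is due to Turner [14], who retracts one offset onto another along a single smooth vector field. She obtains this field from semicontinuous fields of cones, whose existence again comes from the stability of critical points. Earlier, [5] proved isotopy of offsets by comparing generalized gradients. The results of [2, 9] concern Čech and Vietoris–Rips complexes. For sets of positive reach there is a short and sharp argument [1, 12], but it relies on the continuity of the nearest-point projection, which fails in our setting.

### 1.2 Contributions

We prove the reconstruction theorem for all distance-like functions, with the same range of $r$ and $\eta$, and without the hypothesis $\varepsilon\le R/(5+4/\alpha^2)$. The proof occupies §4.1 and §4.2 and invokes no result from the papers cited.

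Call $h$ a *witness* for $\varphi$ at $x$ if $\varphi(x+h)^2>\varphi(x)^2+\|h\|^2$. By semiconcavity, a short step from $x$ in the direction $-h$ then lowers $\varphi$. The definition involves only two values of $\varphi$, so a witness with enough margin is also a witness for $\psi$, *at the same point*. This observation replaces stages 1 and 2. Stepping against common witnesses defines a map that preserves both sublevel sets. A high iterate of it sends each set into the other and is its own homotopy inverse. This replaces stages 3 and 4.

The idea of using one vector field for two sets comes from [5, 14]. Patching constant vectors with a partition of unity is classical [8], and Lemma 4.1 is a standard error bound. To our knowledge, the proof by common witnesses and iteration is new.

So that the application to measures is self-contained as well, §3 proves the stability and regularity of the distance to a measure. That section shortens known arguments, and we claim no new idea in it. Two by-products, a better sampling bound and ambient isotopy, are given in §4.4.

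## 2 Background: Distance-like functions and witnesses

A function $\varphi:\mathbb R^d\to[0,\infty)$ is *distance-like* if it is 1-Lipschitz, tends to infinity at infinity, and $x\mapsto\varphi(x)^2-\|x\|^2$ is concave. Its sublevel sets are compact. The distance $\mathrm d_K$ to a compact set $K$ is an example, because $\mathrm d_K(x)^2-\|x\|^2$ is a minimum of affine functions. Put
$$G_\varphi(x,h)=\varphi(x+h)^2-\varphi(x)^2-\|h\|^2 .$$

Fix $0<\alpha<1$. As in [6, Definition 4.1], a point $x$ is *$\alpha$-critical* if $G_\varphi(x,h)\le2\alpha\varphi(x)\|h\|$ for all $h$. We write $\operatorname{reach}_\alpha(\varphi)\ge R$ when $\{0<\varphi<R\}$ contains no $\alpha$-critical point.

**Definition 2.1.** A vector $h$ is a *witness* for $\varphi$ at $x$ if $G_\varphi(x,h)>0$.

Every point that is not $\alpha$-critical has a witness. The function $G_\varphi$ is continuous, so a witness at $x$ is also a witness near $x$. It is concave in $h$, so the witnesses at $x$ form a convex set.

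Since $G_\varphi(x,0)=0$, concavity also gives, for $0\le t\le1$,
$$G_\varphi(x,th)\ge t\,G_\varphi(x,h) \tag{1}$$
and $G_\varphi(x,-th)\le-G_\varphi(x,th)$. These two inequalities combine into
$$\varphi(x-th)^2\le\varphi(x)^2-t\,G_\varphi(x,h)+t^2\|h\|^2. \tag{2}$$

## 3 The distance to a measure as a minimum over weights

Let $\mu$ be a probability measure on $\mathbb R^d$ and let $0<m_0<1$. The distance to $\mu$ is defined in [6] by
$$\mathrm d_{\mu,m_0}(x)^2=\frac1{m_0}\int_0^{m_0}\delta_{\mu,m}(x)^2\,\mathrm dm,\qquad \delta_{\mu,m}(x)=\inf\{r>0:\mu(\overline B(x,r))>m\}.$$
The Wasserstein distance $\mathrm W_2(\mu,\mu')$ is the infimum of $\|X-X'\|_{L^2}$ over pairs of random vectors with laws $\mu$ and $\mu'$.

On any probability space, call *weight* a random variable $w$ with $0\le w\le1$ and $\mathbb Ew=m_0$. The next lemma is a form of the bathtub principle [10, Theorem 1.14]. It is the counterpart of [6, Proposition 3.3], with weights in place of submeasures. For the quantile point of view, see also [7].

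**Lemma 3.1.** *If $X$ has law $\mu$, then $m_0\,\mathrm d_{\mu,m_0}(x)^2=\min_w\mathbb E\big[w\|X-x\|^2\big]$.*

*Proof.* The function $q(m)=\delta_{\mu,m}(x)$ is the quantile function of $D=\|X-x\|$. Thus $q$ is non-decreasing, it has the law of $D$ under Lebesgue measure on $(0,1)$, and $\rho=q(m_0)$ satisfies $\mathbb P(D<\rho)\le m_0\le\mathbb P(D\le\rho)$. For any weight $w$,
$$\mathbb E[wD^2]=m_0\rho^2+\mathbb E[w(D^2-\rho^2)]\ge m_0\rho^2+\mathbb E[\min(D^2-\rho^2,0)]=\int_0^{m_0}q(m)^2\,\mathrm dm .$$
Equality holds if $w$ is $1$ on $\{D<\rho\}$, is $0$ on $\{D>\rho\}$, and on $\{D=\rho\}$ is a constant in $[0,1]$ chosen so that $\mathbb Ew=m_0$. □

**Theorem 3.2** (Stability and regularity [6])**.** *The function $\mathrm d_{\mu,m_0}$ is distance-like. For any probability measure $\mu'$,*
$$\|\mathrm d_{\mu,m_0}-\mathrm d_{\mu',m_0}\|_\infty\le m_0^{-1/2}\,\mathrm W_2(\mu,\mu').$$

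*Proof.* Let $X,X'$ be defined on one probability space, with laws $\mu,\mu'$. Let $w$ be an optimal weight for $X'$ at a point $x'$. By Lemma 3.1 and the triangle inequality in $L^2$,
$$\sqrt{m_0}\,\mathrm d_{\mu,m_0}(x)\le\|\sqrt w\,(X-x)\|_{L^2}\le\sqrt{m_0}\,\mathrm d_{\mu',m_0}(x')+\|X-X'\|_{L^2}+\sqrt{m_0}\,\|x-x'\| .$$
Taking $x=x'$ and using symmetry proves stability. Taking $X=X'$ proves the Lipschitz property.

In Lemma 3.1 only the weights with $\mathbb E[w\|X\|^2]<\infty$ matter. For each of them, $m_0^{-1}\mathbb E[w\|X-x\|^2]-\|x\|^2$ is affine in $x$. Hence the minimum $\mathrm d_{\mu,m_0}(x)^2-\|x\|^2$ is concave.

Finally, choose $L$ with $\mathbb P(\|X\|>L)\le m_0/2$. Every weight has integral at least $m_0/2$ over $\{\|X\|\le L\}$, so $\mathrm d_{\mu,m_0}(x)^2\ge(\|x\|-L)^2/2$ when $\|x\|\ge L$. □

## 4 Reconstruction

In this section, $\varphi$ and $\psi$ are distance-like, $\|\varphi-\psi\|_\infty\le\varepsilon$ and $\operatorname{reach}_\alpha(\varphi)\ge R$. We call a level $r$ *admissible* if, for some $s\in(\varepsilon,R]$,
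$$\Big(\frac{s+\varepsilon-r}{\alpha}\Big)^2<(s-\varepsilon)^2-r^2 . \tag{3}$$

When $\varepsilon>0$, **every $r\in[4\varepsilon/\alpha^2,R-3\varepsilon]$ is admissible**. Indeed, for $s=r+3\varepsilon$, inequality (3) reads $16\varepsilon^2/\alpha^2<4\varepsilon r+4\varepsilon^2$. The degenerate case $\varepsilon=0$ is treated in the Appendix.

Inequality (3) forces $r<s-\varepsilon$ and $s+\varepsilon-r<s-\varepsilon$. In particular,
$$0<r-\varepsilon\le r+\varepsilon<s\le R. \tag{4}$$

### 4.1 Common witnesses

The first lemma is the usual variational argument for error bounds [3]. A version of it is also used in [14, Lemma 3.2].

**Lemma 4.1.** *If $0<\varphi(x)<s\le R$, there is a point $y$ with $\varphi(y)=s$ and $\alpha\|y-x\|\le s-\varphi(x)$.*

*Proof.* Let $y$ maximize $\varphi(y)-\alpha\|y-x\|$ on the compact set $\{\varphi\le s\}$. Comparing with $x$ gives $\alpha\|y-x\|\le\varphi(y)-\varphi(x)$. So $\varphi(y)>0$, and it remains to show that $\varphi(y)=s$.

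If $\varphi(y)<s$, then $y$ is not $\alpha$-critical, and $G_\varphi(y,h)>2\alpha\varphi(y)\|h\|$ for some $h$. By (1) this inequality persists when $h$ is shortened, so we may assume that $\varphi(y+h)\le s$. Now
$$\varphi(y+h)^2>\varphi(y)^2+2\alpha\varphi(y)\|h\|+\|h\|^2\ge(\varphi(y)+\alpha\|h\|)^2 .$$
By the triangle inequality, $y+h$ contradicts the maximality of $y$. □

**Lemma 4.2.** *If $r$ is admissible, then $\varphi$ and $\psi$ have a common witness at every point of $\{\psi=r\}$.*

*Proof.* Let $\psi(x)=r$, so that $|\varphi(x)-r|\le\varepsilon$. By (4) and Lemma 4.1, there is a vector $h$ with $\varphi(x+h)=s$ and $\|h\|\le(s+\varepsilon-r)/\alpha$. Then
$$\psi(x+h)^2-\psi(x)^2\ge(s-\varepsilon)^2-r^2$$
and, since $s>r+\varepsilon$,
$$\varphi(x+h)^2-\varphi(x)^2\ge s^2-(r+\varepsilon)^2\ge(s-\varepsilon)^2-r^2 .$$
By (3), both quantities exceed $\|h\|^2$. □

### 4.2 One map for both sublevel sets

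Given a continuous map $V:\mathbb R^d\to\mathbb R^d$, we write $T_t(x)=x-tV(x)$.

**Lemma 4.3.** *Let $u$ be distance-like and $c>0$. Suppose that $V(x)$ is a witness for $u$ at each $x\in\{u=c\}$. Then $T_t$ maps $\{u\le c\}$ into itself for all small enough $t\ge0$.*

*Proof.* On the compact set $\{u\le c\}$, the function $\max\{G_u(x,V(x)),\,c-u(x)\}$ is continuous and positive, hence at least some $\delta>0$. Let $M$ bound $\|V\|$ on this set. If $G_u(x,V(x))\ge\delta$, then (2) gives $u(T_tx)^2\le c^2-t\delta+t^2M^2$. Otherwise $u(x)\le c-\delta$, and so $u(T_tx)\le c-\delta+tM$. In both cases $u(T_tx)\le c$ for small $t$, uniformly in $x$. □

**Theorem 4.4** (Reconstruction)**.** *Let $\varphi,\psi$ be distance-like, with $\|\varphi-\psi\|_\infty\le\varepsilon$ and $\operatorname{reach}_\alpha(\varphi)\ge R$. For every admissible $r$ and every $0<\eta<R$, the sets $\{\psi\le r\}$ and $\{\varphi\le\eta\}$ are homotopy equivalent. When $\varepsilon>0$, this applies to every $r\in[4\varepsilon/\alpha^2,R-3\varepsilon]$.*

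*Proof.* Let $a=\min(\eta,r-\varepsilon)$ and $b=\max(\eta,r+\varepsilon)$, so that $0<a\le b<R$ by (4). The two sets
$$P=\{\varphi\le\eta\},\qquad Q=\{\psi\le r\}$$
contain $A=\{\varphi\le a\}$ and are contained in $A'=\{\varphi\le b\}$. The compact set $N=\{a\le\varphi\le b\}$ contains $\{\psi=r\}$ and has no $\alpha$-critical point of $\varphi$.

At each $z\in N$ choose a witness $h_z$ for $\varphi$. If $\psi(z)=r$, choose it by Lemma 4.2 to be a witness for $\psi$ as well. Then $z$ belongs to the open set
$$U_z=\{x: G_\varphi(x,h_z)>0\}\cap\{x: G_\psi(x,h_z)>0\ \text{ or }\ \psi(x)\ne r\}.$$
Cover $N$ by finitely many $U_{z_i}$. Take smooth functions $\chi_i\ge0$, compactly supported in $U_{z_i}$, whose sum is $1$ on $N$, and put $V=\sum_i\chi_ih_{z_i}$. Since witnesses form convex sets, $V(x)$ is a witness for $\varphi$ at each $x\in N$, and for $\psi$ at each $x\in\{\psi=r\}$.

By Lemma 4.3, there is $\tau\in(0,1]$ such that $T_t$ maps each of $A,A',P,Q$ into itself for $0\le t\le\tau$. On $N$ we have $G_\varphi(x,V(x))\ge\delta$ for some $\delta>0$. Reduce $\tau$ so that $\tau\|V\|_\infty^2\le\delta/2$. Then (2) gives
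$$\varphi(T_\tau x)^2\le\varphi(x)^2-\tau\delta/2\qquad\text{for }x\in N .$$

Fix an integer $n>2b^2/(\tau\delta)$. Under iteration of $T_\tau$, every point of $A'$ reaches $A$ within $n$ steps and then stays there. So the iterate $F=(T_\tau)^n$ maps $A'$ into $A$. In particular, it maps $P$ into $Q$ and $Q$ into $P$. The maps $(T_t)^{2n}$, for $0\le t\le\tau$, form a homotopy from the identity to $F\circ F$, both within $P$ and within $Q$. Hence $F:P\to Q$ and $F:Q\to P$ are homotopy inverses. □

### 4.3 Application to data with outliers

Let $\mu$ be a probability measure with compact support $K$. It has *dimension at most $k$* if there are $C,\rho_0>0$ such that $\mu(B(p,\rho))\ge C\rho^k$ for all $p\in K$ and $0<\rho\le\rho_0$.

**Corollary 4.5.** *Suppose that $\operatorname{reach}_\alpha(\mathrm d_K)\ge R$. Let $\mu'$ be a probability measure, and let $\varepsilon>0$ be an upper bound on $\|\mathrm d_K-\mathrm d_{\mu',m_0}\|_\infty$.*

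*(i) For $r\in[4\varepsilon/\alpha^2,R-3\varepsilon]$ and $0<\eta<R$, the set $\{\mathrm d_{\mu',m_0}\le r\}$ is homotopy equivalent to the offset $\{\mathrm d_K\le\eta\}$.*

*(ii) If $\mu$ has dimension at most $k$ and $m_0\le C\rho_0^k$, one may take $\varepsilon=(m_0/C)^{1/k}+m_0^{-1/2}\mathrm W_2(\mu,\mu')$. The interval in (i) is then non-empty as soon as*
$$\mathrm W_2(\mu,\mu')\le\frac{R\sqrt{m_0}}{3+4/\alpha^2}-C^{-1/k}m_0^{1/k+1/2}.$$

*Proof.* Part (i) follows from Theorems 3.2 and 4.4.

For (ii), let $\rho=(m_0/C)^{1/k}$. A ball centered at $x$ has mass zero if its radius is less than $\mathrm d_K(x)$. It has mass at least $m_0$ if its radius is $\mathrm d_K(x)+\rho$, since it then contains $B(p,\rho)$ for a point $p\in K$ nearest to $x$. Thus $\mathrm d_K\le\delta_{\mu,m}\le\mathrm d_K+\rho$ for $m<m_0$, and therefore $\|\mathrm d_K-\mathrm d_{\mu,m_0}\|_\infty\le\rho$. Theorem 3.2 now gives the stated value of $\varepsilon$. The displayed inequality is equivalent to $4\varepsilon/\alpha^2\le R-3\varepsilon$. □

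This is [6, Corollary 4.11], with $3$ in place of $5$. The conclusion there is printed with $\mu$ where $\mu'$ is meant, and the smallness of $m_0$ needed in (ii) is left implicit.

### 4.4 Two by-products

Nothing above depends on this paragraph.

First, take $s=R$ and $r=(R+\varepsilon)/(1+\alpha^2)$. Then (3) becomes $(R+\varepsilon)^2<(1+\alpha^2)(R-\varepsilon)^2$. So Theorem 4.4 provides a correct level whenever
$$\frac\varepsilon R<\frac{\sqrt{1+\alpha^2}-1}{\sqrt{1+\alpha^2}+1}. \tag{5}$$
As $\alpha\to1$, the bound of [6] tends to $1/9$, while (5) tends to $3-2\sqrt2$. This is the constant of Niyogi, Smale and Weinberger [12], which is shown in [1] to be optimal for sets of positive reach. In fact, for $\alpha=1$ and $s=R$, inequality (3) is the strict form of the condition in [1, Theorem 3] for a sample at Hausdorff distance $\varepsilon$.

Second, the discussion in [6] suggests that homotopy equivalence can be improved to isotopy, as in [5]. This follows if we integrate the smooth field $V$ instead of iterating $T_\tau$.

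**Proposition 4.6.** *Under the hypotheses of Theorem 4.4, an isotopy of $\mathbb R^d$ carries $\{\varphi\le\eta\}$ onto $\{\psi\le r\}$.*

*Proof.* See Appendix. □

## 5 Discussion

The reconstruction theorem does not require locating the critical points of the approximating function. It is enough to find, along the single level set $\{\psi=r\}$, directions in which both functions decrease, and the uniform bound provides them through a comparison of two values. We do not know whether (5) is optimal for a fixed $\alpha<1$. Can a better choice of witnesses improve it?

## Appendix

**Proof of Proposition 4.6.** We keep the notation of the proof of Theorem 4.4. The field $V$ is smooth and compactly supported, so it has a complete flow $\Phi_t(x)=x+tV(x)+o(t)$. For $u\in\{\varphi,\psi\}$, inequality (1) and the Lipschitz property give
$$\liminf_{t\downarrow0}\frac{u(\Phi_tx)^2-u(x)^2}{t}\ge G_u(x,V(x)).$$
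Thus, along a trajectory, $\varphi$ is strictly increasing near any time spent in $N$, and $\psi$ is strictly increasing near any time at which $\psi=r$. A trajectory therefore meets each of $\Sigma=\{\varphi=\eta\}$ and $\{\psi=r\}$ at most once.

Inside $N$, the square of $\varphi$ grows at rate at least $\delta$. So a trajectory that meets $N$ runs from $\{\varphi<a\}$ to $\{\varphi>b\}$, and crosses both level sets exactly once. Since $\varphi-\eta$ and $\psi-r$ change sign at these crossings, nearby trajectories also cross, at times that depend continuously on the starting point.

It follows that $(z,t)\mapsto\Phi_t(z)$ is a homeomorphism from $\Sigma\times\mathbb R$ onto an open set $O\supseteq N$. Outside $O$, the sets $P$ and $Q$ coincide. Inside $O$, they are $\{t\le0\}$ and $\{t\le\theta(z)\}$, for a continuous function $\theta$ on the compact set $\Sigma$. Choose $L>0$ with $|\theta|<L$. For $0\le\lambda\le1$, the maps
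$$(z,t)\mapsto\big(z,\ t+\lambda\,\theta(z)\max(0,\,1-|t|/L)\big)$$
are homeomorphisms of $O$, equal to the identity outside the compact set $\Sigma\times[-L,L]$. Extended by the identity to $\mathbb R^d$, they form an isotopy carrying $P$ onto $Q$. □

**The case $\varepsilon=0$.** The proof in [6] tacitly assumes $\varepsilon>0$. For completeness we treat $\varepsilon=0$, where $\psi=\varphi$ and the interval of levels is $[0,R]$. Every $r\in(0,R)$ is admissible, with $s$ slightly larger than $r$. Only the endpoints remain.

At $r=R$, the hypothesis must be read as excluding $\alpha$-critical points from all of $\{0<\varphi\le R\}$. Otherwise a circle of radius $R$ in the plane is a counterexample. The $\alpha$-critical points form a closed set and $\varphi$ is proper, so under this reading $R$ can be increased slightly, and Theorem 4.4 applies.

At $r=0$, we show that $P=\{\varphi\le\eta\}$ deformation retracts onto $Z=\{\varphi=0\}$. For distances to sets, compare [9, Theorem 12]. The condition $G_\varphi(x,h)>2\alpha\varphi(x)\|h\|$ is open in $x$, convex in $h$, and has a solution at each point of $\{0<\varphi<R\}$. A locally finite partition of unity gives a continuous solution $h=V(x)$ on this set, and $V$ cannot vanish. Put
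$$Y(x)=\min\Big\{1,\ \frac{G_\varphi(x,V(x))-2\alpha\varphi(x)\|V(x)\|}{\|V(x)\|^2}\Big\}\,V(x),\qquad S_t(x)=x-tY(x).$$
For $0\le t\le1$, inequality (2) gives $\varphi(S_tx)^2\le\varphi(x)^2-2\alpha t\,\varphi(x)\|Y(x)\|$, and hence
$$\alpha\|S_tx-x\|\le\varphi(x)-\varphi(S_tx). \tag{6}$$
In particular $\|Y\|\le\varphi/\alpha$, so $Y$ extends continuously by zero on $Z$, and $S_t$ maps $P$ into itself.

Define $H_{n+t}=S_t\circ(S_1)^n$ for integers $n\ge0$ and $0\le t\le1$. For each $c>0$, the norm $\|Y\|$ has a positive lower bound on $\{c\le\varphi\le\eta\}$. By (6), $\varphi\circ H_n$ therefore tends to $0$ uniformly on $P$. Summing (6) gives $\alpha\|H_v-H_n\|\le\varphi\circ H_n$ for all real $v\ge n$. So $H_v$ converges uniformly, as $v\to\infty$, to a map $H_\infty:P\to Z$. All these maps fix $Z$, and $(H_v)_{v\in[0,\infty]}$ is the required deformation retraction. □
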